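# How many sparse directions survive a principal projection? Sharp limits for sufficient dimension reduction with a singular covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pircalabelu and Artemiou (2022) estimate $D$ sparse sufficient directions under a singular covariance matrix. They impose a restricted eigenvalue condition on each of the $D$ supports separately, with cone constant $L=3$. We determine what this hypothesis can deliver, for Gaussian predictors, fixed $D\ge2$ and a sliced response that detects all directions. It guarantees that the subspace can be estimated consistently if and only if $L\ge D$. In that case a polynomial-time procedure attains the rate $\sqrt{s\log p/n}$ for $s$-sparse directions. It guarantees exact recovery by $\ell_1$ minimization if and only if $L\ge2D-1$. For $L=3$, their estimator can fail with three directions, and every estimator can fail with four. We then characterize the smallest dimension of an estimated subspace that captures the true directions at the same rate, whatever the restricted eigenvalue and signal constants. For fixed $L$ this dimension grows at least exponentially in $D$. It is finite for $L>2$ and infinite for $L<2$.

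**MSC2020 subject classifications:** Primary 62H12, 62C20; secondary 62J07, 05D10.

**Keywords and phrases:** Sufficient dimension reduction, restricted eigenvalue, identifiability, minimax lower bound, Ramsey's theorem.

## 1. Introduction

Large collections of predictors often satisfy exact linear relations, so that their covariance matrix $\Sigma$ has no inverse. This is usually treated as a computational obstacle. It also limits what can be learned from any amount of data.

Sufficient dimension reduction (SDR) looks for a $p\times D$ matrix $B$ such that a response $Y$ and a predictor $X\in\mathbb R^p$ satisfy
$$Y\perp X\mid B^{\mathsf T}X .$$
Two standard methods are sliced inverse regression (Li, 1991) and the principal support vector machine, or PSVM (Li et al., 2011). Sparse estimators and minimax rates were obtained by Lin et al. (2018, 2019, 2021) and Tan et al. (2020). In those results the eigenvalues of $\Sigma$ stay away from zero.

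When $\Sigma$ is singular, the data determine only the projection of $\operatorname{col}(B)$ on the range of $\Sigma$. Sparsity must then decide which predictors make up each direction. The LassoPSVM procedure of Pircalabelu and Artemiou (2022) estimates this principal projection and applies the Lasso to a basis of it. Their Proposition 3 asserts the rate $\sqrt{s\log p/n}$ for every fixed $D>1$, under a restricted eigenvalue condition on the support of each column of $B$.

We ask how far such a statement can hold for any procedure. The answer depends on the constant $L$ in the cone of the restricted eigenvalue condition, which equals 3 in their paper. For Gaussian predictors and fixed $D\ge2$, under the regularity conditions of Section 5, the worst-case picture is as follows.

| Cone constant | Conclusion | When $L=3$ |
|---|---|---|
| $L\ge2D-1$ | $\ell_1$ minimization recovers each direction from its exact projection | $D=2$ |
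| $D\le L<2D-1$ | LassoPSVM can fail for all penalties, but another polynomial-time method attains the rate | $D=3$ |
| $2<L<D$ | No estimator is consistent, but a larger subspace of bounded dimension captures all directions at that rate | $D\ge4$ |
| $L<2$ | No single dimension suffices for all values of the remaining constants | never |

The closest earlier ideas come from compressed sensing. The counting arguments behind the thresholds $D$ and $2D-1$ adapt the uniqueness argument of Donoho and Elad (2003) and the null space property (Cohen et al., 2009). Davies and Eldar (2012) treat several vectors with a common support. Spielman et al. (2012) recover a sparse basis of a fully observed subspace. Here the subspace is seen only after projection, and each unknown basis vector has its own support.

Reporting a larger subspace is an analogue of list decoding (Elias, 1957). If competing directions had disjoint supports, the volume argument for Gelfand widths (Foucart et al., 2010) would bound their number for every $L>1$. Our main finding is that overlapping supports move this threshold to exactly 2. Above it, the ambiguity is bounded in terms of $D$ and $L$ alone.

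Section 2 recalls LassoPSVM. Section 3 solves the geometric problem that governs identification. Section 4 describes the estimator, and Section 5 proves matching positive and negative results on its dimension. Section 6 treats the $\ell_1$ step, and Section 7 closes with a discussion.

## 2. LassoPSVM and restricted eigenvalues

We observe $n$ independent copies of $(X,Y)$, where
$$Y=g(B^{\mathsf T}X)+\epsilon,\qquad X\sim N(0,\Sigma),\qquad \epsilon\sim N(0,\sigma^2), \tag{2.1}$$
and $\epsilon$ is independent of $X$. The link $g$ is unknown and measurable. The columns of $B$ are $\beta_1,\dots,\beta_D$, with supports $S_d$ of size $s_d$. The $n\times p$ design matrix is $\mathcal X$. We write $P_E$ for the orthogonal projection on a subspace $E$, and $P_B$ for the projection on $\operatorname{col}(B)$.

Fix $H>D$ and cut-off points $q^1<\dots<q^{H-1}$. Let $\tilde Y^h=1$ if $Y>q^h$ and $\tilde Y^h=-1$ otherwise. For a cost $c>0$, the PSVM normal vector $\psi^h$ minimizes, jointly with $t$,
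$$\psi^{\mathsf T}\Sigma\psi+c\,\mathrm E\{1-\tilde Y^h(\psi^{\mathsf T}X-t)\}_+ . \tag{2.2}$$

LassoPSVM centres the predictors, cuts at sample quantiles and solves the sample version of (2.2) in the range of the estimated covariance matrix. It then takes the leading eigenvectors $\hat\eta_1,\dots,\hat\eta_D$ of $\sum_h\hat\psi^h(\hat\psi^h)^{\mathsf T}$. When the sample covariance is used, its $d$-th pseudo-response $\tilde y$ satisfies $\mathcal X^{\mathsf T}\tilde y=\mathcal X^{\mathsf T}\mathcal X\hat\eta_d$. The last step is therefore
$$\hat\beta_d\in\arg\min_b\ \frac1{2n}\|\mathcal X(\hat\eta_d-b)\|_2^2+\mu\|b\|_1 . \tag{2.3}$$

For $L,\phi>0$, we say that $\Sigma$ satisfies $\mathrm{RE}(L,\phi)$ on a set $S$ if
$$v^{\mathsf T}\Sigma v\ge\phi^2\|v\|_2^2\quad\text{whenever}\quad\|v_{S^c}\|_1\le L\|v_S\|_1 ; \tag{2.4}$$
see Bickel et al. (2009). The cone consists of the vectors that put at least a share $1/(L+1)$ of their $\ell_1$ norm on $S$. By compactness, (2.4) holds for some $\phi>0$ exactly when the cone meets $\ker\Sigma$ only at zero.

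Our examples need a link for which slicing detects all $D$ directions.

**Lemma 1.** *Let $z\sim N(0,I_D)$ and let $\theta$ be a unit vector. There are constants $\kappa_h\ne0$ and, for every small $\delta>0$, a response $Y=g(z)+\epsilon$ with the following properties. The vectors $\mathrm E(z\tilde Y^h)$ span $\mathbb R^D$. The normal vectors $\psi^h$ for the predictor $z$ span $\mathbb R^D$, and $\psi^h\to\kappa_h\theta$ as $\delta\to0$. This holds whether $Y$ is cut at the $q^h$ or at its $h/H$-quantiles.*

*Proof.* Complete $\theta$ to an orthonormal basis $\theta,u_2,\dots,u_D$. Put $\theta_h=\theta\cos\delta+u_h\sin\delta$ for $2\le h\le D$, and $\theta_h=\theta$ for the other $h$. Let $z_h=\Phi^{-1}(h/H)$.

First consider the ideal label $\operatorname{sign}(\theta_h^{\mathsf T}z-z_h)$. After minimization over $t$, (2.2) is strongly convex in $\psi$. By symmetry its minimizer is $\kappa_h\theta_h$, where $\kappa_h$ depends only on $z_h$ and $c$.

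To see that $\kappa_h\ne0$, suppose $z_h\ge0$; the other case is symmetric. The best constant classifier is $-1$. Replacing it by $-1+\kappa(\theta_h^{\mathsf T}z-z_h)$, with $\kappa>0$ small, lowers the hinge loss by an amount of order $\kappa$ and costs only $\kappa^2$.

Now choose $t_0<q^1<t_1<\dots<q^{H-1}<t_{H-1}$. Set $g(z)=t_k$, where $k$ is the number of $h$ with $\theta_h^{\mathsf T}z>z_h$. These half-spaces are nested within a ball of radius of order $1/\delta$. For small enough $\sigma$, the label $\tilde Y^h$ thus differs from the ideal one with probability at most $\omega=O(e^{-c_0/\delta^2})$, for some $c_0>0$. Moving $q^h$ to the $h/H$-quantile adds at most $\omega$.

The minimizers $(\psi,t)$ stay in a bounded set, on which (2.2) changes by $O(\omega^{1/2})$. Strong convexity gives $\psi^h=\kappa_h\theta_h+O(\omega^{1/4})$. Likewise $\mathrm E(z\tilde Y^h)$ is a fixed positive multiple of $\theta_h$, up to $O(\omega^{1/2})$. The $D$-th singular value of $(\theta_1,\dots,\theta_{H-1})$ has order $\delta$, which dominates both errors. □

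## 3. Counting sparse directions with a common principal projection

Call linearly independent vectors $b_1,\dots,b_m$, of any length and with supports $S_1,\dots,S_m$, a *$(D,L)$-configuration* if their span has a subspace $K$ of dimension $m-D$ such that
$$\|v_{S_i}\|_1<\frac{\|v\|_1}{L+1}\qquad\text{for all }i\text{ and all nonzero }v\in K. \tag{3.1}$$
If $K=\ker\Sigma$, every $b_i$ then has an admissible support, and all of them project into one $D$-dimensional space. Let $m^*=m^*(D,L)\ge D$ be the supremum of $m$ over all configurations. Section 5 shows that $m^*$ is exactly the number of directions an estimator must report.

**Theorem 1.** *Let $D\ge2$ and $L>0$.*

1. *$m^*=D$ if and only if $L\ge D$.*
2. *$m^*\ge e^{D/(16L^2)}-D$.*
3. *$m^*=\infty$ if $L<2$.*
4. *$m^*<\infty$ if $L>2$.*

*Proof of part 1.* If $m>D$, some nonzero combination of $b_1,\dots,b_{D+1}$ lies in $K$. One of these $D+1$ supports carries a share at least $1/(D+1)$ of it, so (3.1) forces $L<D$. Conversely, if $L<D$, take the standard basis of $\mathbb R^{D+1}$ and let $K$ be spanned by $(1,\dots,1)$. □

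*Proof of part 2.* Let $J=\lfloor e^{D/(16L^2)}/D\rfloor$, which we may assume positive, and let $m=JD$. Let $y_1,\dots,y_m$ be the members of $J$ independent, uniformly random orthonormal bases of $\mathbb R^D$.

Two members of different bases satisfy $|y_i^{\mathsf T}y_j|>1/(2L)$ with probability at most $2e^{-D/(8L^2)}$ (Ball, 1997). By a union bound, there is a choice for which this never happens. Take $b_i=e_i$ and $K=\{v:\sum_jv_jy_j=0\}$. For $v$ in the cone of $\{i\}$,
$$\Big\|\sum_jv_jy_j\Big\|_2\ge|v_i|-\frac1{2L}\sum_{j\ne i}|v_j|\ge\frac{|v_i|}2\ge\frac{\|v\|_2}{2L+2}. \tag{3.2}$$
This implies (3.1). □

*Proof of part 3.* It suffices to treat $D=2$, since $K$ can be replaced by a subspace. Fix $m\ge3$ and $\lambda>0$. For $1\le j\le m$ use three coordinates $(j,0),(j,+),(j,-)$, and put
$$b_k(j,0)=\tfrac12\,\mathbf 1\{j=k\},\qquad b_k(j,\pm)=\{\sinh(\pm\lambda(k-j))\}_+ .$$
The vectors $b_1,\dots,b_m$ are linearly independent. Let $K$ consist of the vectors
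$$v=\sum_{k=2}^{m-1}a_k\{2\cosh(\lambda)\,b_k-b_{k-1}-b_{k+1}\}.$$
Setting $a_j=0$ outside $2\le j\le m-1$, we obtain
$$v(j,\pm)=-a_j\sinh\lambda,\qquad v(j,0)=a_j\cosh\lambda-\tfrac12(a_{j-1}+a_{j+1}).$$
In particular, $\dim K=m-2$.

The support $S_k$ consists of $(k,0)$ and exactly one of $(j,+),(j,-)$ for each $j\ne k$. Hence, if $\|a\|_1=1$,
$$\|v_{S_k}\|_1\le\cosh\lambda+\tfrac12,\qquad\|v\|_1\ge2\sinh\lambda+\cosh\lambda-1 .$$
The ratio of these bounds does not depend on $m$, and it tends to $1/3<1/(L+1)$ as $\lambda\to\infty$. □

For large $m$ the vectors in this example are extremely ill-conditioned, so a packing argument cannot prove part 4. We use Ramsey's theorem instead. Step 2 below is a form of the principle that long sequences of vectors contain rapidly converging subsequences; see Pór (2018). We prove the form that we need.

*Proof of part 4.* Put $\rho=1/(L+1)<1/3$ and write $|v|(S)=\|v_S\|_1$. Suppose there is a sequence of configurations with $m\to\infty$. Let $y_i\in\mathbb R^D$ be the image of $b_i$ modulo $K$. Every nontrivial relation $\sum_i a_iy_i=0$ gives a nonzero vector $v=\sum_ia_ib_i$ with
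$$|v|(S_i)<\rho\|v\|_1\quad\text{for all }i. \tag{3.3}$$

We repeatedly use the following consequence of the finite Ramsey theorem (Ramsey, 1930). Let a uniformly bounded real function of increasing $k$-tuples of indices be given in each configuration. We can pass to a subsequence, and to subsets of indices whose sizes still tend to infinity, on which the function converges uniformly to a constant. We call this *thinning*. All $o(1)$ terms below are uniform over tuples.

*Step 1: general position.* For each $k\le D+1$, thin with respect to the indicator that $k$ of the $y_i$ are linearly independent. Then, for some $D'\le D$, any $D'$ of them are independent and any $D'+1$ are dependent. If $D'=0$, then $v=b_1$ violates (3.3). We rename $D'$ as $D$, so now $D\ge1$.

Each set $J$ of $D+1$ indices carries one relation up to scale, and all its coefficients are nonzero. Let $v_J$ be the corresponding vector, normalized by $\|v_J\|_1=1$, with either sign. It vanishes outside $\bigcup_{j\in J}S_j$.

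Put $\Delta(v,v')=\min_\pm\|v\pm v'\|_1$. For $G=\{g_0<\dots<g_{D+1}\}$ and $0\le l\le D$, let
$$\Delta_l=\Delta(v_{G\setminus g_l},v_{G\setminus g_{l+1}})>0 .$$
This measures the effect of changing the index in position $l$ of $J$. After thinning, each $\Delta_l$ converges to a constant. Call position $l$ *active* if its limit is positive.

*Step 2: any two active positions are adjacent.* There is nothing to prove if $D=1$. Otherwise let $1\le l\le D-1$ and consider the four indices $g_{l-1},\dots,g_{l+2}$.

Take the quotient by the $y$'s of the other $D-2$ indices of $G$. The remaining $y_i$ become pairwise non-proportional vectors in a plane. In a suitable basis they equal $c_i(1,t_i)$, with $c_i\ne0$ and distinct $t_i$. Number our four indices $1,\dots,4$ and define
$$\chi=\frac{|t_1-t_2|\,|t_3-t_4|}{|t_2-t_3|\,|t_1-t_4|}.$$
This cross-ratio does not depend on the basis. After thinning, $\min(\chi,1)$ converges to a constant.

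That constant is zero. To see this, place the other $D-2$ indices at the two ends of the index set. For any fixed $N$, the remaining $t_i$ eventually contain a monotone subsequence of length $N$ (Erdős and Szekeres, 1935). Let its smallest gap lie between terms $u$ and $u+1$. One of the quadruples $(u,u+1,N-1,N)$ and $(1,2,u,u+1)$ has $\chi\le1/(N/2-2)$.

The relations on $G$ form a plane, parametrized by the polynomials $f$ of degree at most one. On our four indices their coefficients are
$$a_u=\frac{f(t_u)}{c_u\prod_{u'\ne u}(t_u-t_{u'})}.$$
The relation that omits index $u$ corresponds to $f(t)=t-t_u$. Thus $\chi$ is unchanged if each $|t_u-t_{u'}|$ is replaced by $|\det(v_{G\setminus u},v_{G\setminus u'})|$, for any area form on the plane containing these vectors.

In a normed plane, $\Delta$ is comparable on unit vectors to a suitably normalized $|\det|$, with absolute constants. The triangle inequality for $\Delta$ now gives
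$$\frac{\Delta_{l-1}\Delta_{l+1}}{\Delta_l(\Delta_{l-1}+\Delta_l+\Delta_{l+1})}\le C\chi\to0 . \tag{3.4}$$

Suppose two active positions are not adjacent. Choose $l$ strictly between them with the smallest $\Delta_l$. Then $\Delta_{l\pm1}\ge c_0\Delta_l$ for a fixed $c_0>0$, which contradicts (3.4).

*Step 3: few supports carry the mass.* If there are two active positions, call them the *core*. Otherwise let the core be a single position, chosen to be the active one if there is one.

Fill the positions before the core with the first indices of the configuration, and those after it with the last indices. Set these end indices aside. For a choice $J_0$ of core indices, abbreviate the resulting vector to $v_{J_0}$. Any other filling of the earlier and later positions changes this vector only by a sign and $o(1)$, because it can be reached by changing one inactive position at a time.

Write $S_{J_0}=\bigcup_{j\in J_0}S_j$. We claim that, for $g<\min J_0$ and $h>\max J_0$,
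$$|v_{J_0}|\big((S_g\cup S_{J_0}\cup S_h)^c\big)=o(1). \tag{3.5}$$

After thinning, the left side converges to a constant. Fix $N$, and take $J_0$ with $N$ indices before it and $N$ after it. Consider a coordinate outside $S_{J_0}$ that is missed by at least $D$ of these earlier supports and at least $D$ of these later ones. Some filling from these $2N$ indices gives a vector that vanishes there. There are boundedly many such fillings, so these coordinates have total $|v_{J_0}|$-mass $o(1)$.

Every other coordinate outside $S_{J_0}$ is missed by $S_g\cup S_h$ for at most a fraction $D/N$ of the $N^2$ pairs $(g,h)$. Averaging shows that the limit is at most $D/N$. Since $N$ is arbitrary, (3.5) follows.

If the core has one position, (3.3) and (3.5) give $1\le3\rho$, a contradiction. It remains to treat two active positions. We write $v_{ij}$ for $v_{\{i,j\}}$, where $i<j$.

*Step 4: the vectors are differences.* For $h<i<j$, the vectors $v_{hi},v_{hj},v_{ij}$ lie in one plane. Since both positions are active, $v_{hj}$ stays at a positive $\Delta$-distance from the other two. After thinning we therefore have
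$$v_{ij}=\alpha v_{hj}-\alpha'v_{hi}+o(1),$$
with finite constants $\alpha$ and $\alpha'\ne0$.

Number the retained indices $1,2,\dots$ and put $u_i=v_{1i}$. Express all three vectors in the last display through the $u$'s. For $1<h<i<j$ this gives
$$\alpha(1-\alpha)u_j+\alpha'(\alpha-1)u_i+\alpha'(\alpha-\alpha')u_h=o(1).$$
The $u$'s are uniformly separated. Changing one index at a time shows that each coefficient is zero. Hence $\alpha=\alpha'=1$, and
$$v_{ij}=u_j-u_i+o(1). \tag{3.6}$$

*Step 5: the final count.* Fix a large $N$. For $1<i<N$ let
$$T_i=\Big(\bigcap_{1\le g<i}S_g\Big)\setminus S_i,\qquad T_i'=\Big(\bigcap_{i<h\le N}S_h\Big)\setminus S_i .$$
The $T_i$ are disjoint subsets of $S_1$, and the $T_i'$ are disjoint subsets of $S_N$. Since $\|u_i\|_1=1$, averaging gives four indices $i_1<i_2<i_3<i_4$ such that $|u_i|(T_j)+|u_i|(T_j')=O(1/N)$ for any two distinct $i,j$ among them.

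Put $x_i=|u_i|(T_i)$ and $x_i'=|u_i|(T_i')$. By (3.5) and a union bound, $v_{ij}$ has mass $o(1)$ outside $S_i\cup S_j\cup T_i\cup T_j'$. For $i<j$ among the four indices, (3.3) and (3.6) then give, up to errors $O(1/N)+o(1)$,
$$x_i+x_j'\ge1-2\rho .$$
Applying (3.3) to $S_1$ and $S_N$ gives, with the same errors,
$$x_i+x_j\le\rho,\qquad x_i'+x_j'\le\rho .$$

Add the lower bounds for $(i_1,i_3)$ and $(i_2,i_4)$. Then use the upper bounds on $x_{i_1}+x_{i_2}$ and $x'_{i_3}+x'_{i_4}$. The result is
$$2-4\rho\le2\rho+O(1/N)+o(1),$$
which contradicts $\rho<1/3$. □

## 4. An estimation algorithm

The procedure searches over contrasts of the sliced response, rather than fixing an eigenbasis in advance. It takes as inputs $s$, $L$ and the constants $\phi,\gamma$ of Section 5. It also uses large tuning constants $A_1,A_2,A_3$, chosen in that order.

Let $Z=(\tilde Y^1,\dots,\tilde Y^{H-1})^{\mathsf T}$, with the fixed cut-off points $q^h$, and let $\mathcal Z$ be its data matrix. Without centring, put
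$$\hat\Sigma=\frac{\mathcal X^{\mathsf T}\mathcal X}{n},\qquad\hat M=\frac{\mathcal X^{\mathsf T}\mathcal Z}{n},\qquad\mu=A_1\sqrt{\frac{\log p}{n}},\qquad\varepsilon=\sqrt s\,\mu .$$
Write $\|v\|_n^2=v^{\mathsf T}\hat\Sigma v$. Let $\|u\|_{(s)}$ be the Euclidean norm of the $s$ entries of $u$ that are largest in modulus.

Let $\mathcal W=\{w\in\mathbb R^{H-1}:\|w\|_2\le1/\gamma\}$. We say that $b$ *fits* $w\in\mathcal W$ if $b$ is $s$-sparse, $\|b\|_2\le2$ and $\|\hat\Sigma b-\hat Mw\|_{(s)}\le A_2\varepsilon$.

For $L\ge D$, proceed as follows.

▷ For each $w\in\mathcal W\cap n^{-1}\mathbb Z^{H-1}$, run the Lasso with response $\mathcal Zw$ and penalty $\mu$, and keep the $s$ largest entries in modulus. Add the result to a list $\mathcal V_0$ if it fits $w$.

▷ For all $b_0,\dots,b_D\in\mathcal V_0$ and $a\in[-1,1]^{D+1}\cap n^{-1}\mathbb Z^{D+1}$, form $v=\sum_ia_ib_i$ and $T=\{j:|b_{0j}|=\max_i|b_{ij}|\}$. Reject $b_0$ if
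$$\|v_T\|_1\ge\frac{\|v\|_1}{D+1}\quad\text{and}\quad\frac\phi5\|v\|_2>\|v\|_n+A_3\varepsilon . \tag{4.1}$$
Let $\mathcal V$ be the set of vectors that are never rejected.

▷ Starting from $\hat E=\{0\}$, adjoin to $\hat E$ a member of $\mathcal V$ that is farthest from it. Do this $m^*$ times and return $\hat E$.

The last step is column pivoting (Businger and Golub, 1965). For fixed $D,H,\gamma$, the procedure uses polynomially many Lasso fits and arithmetic operations.

For $L<D$ and $m^*<\infty$, replace the first two steps by an exhaustive search. Let $\mathcal V$ consist of all vectors that fit some $w\in\mathcal W$ and on whose support $\hat\Sigma$ satisfies $\mathrm{RE}(L,\phi/5)$. This set is compact, because (2.4) passes to subsets of $S$. In either version, return $\{0\}$ if $\mathcal V$ is empty.

## 5. Theoretical results

**Regularity conditions:** Let $\mathcal P(p,s,\phi,\gamma)$ be the class of models (2.1) such that

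(a) each $\beta_d$ is an $s$-sparse unit vector, and $v^{\mathsf T}\Sigma v\le\|v\|_2^2$ for all $s$-sparse $v$;

(b) the matrices $B$, $\Sigma^{1/2}B$ and $\Gamma=(B^{\mathsf T}\Sigma B)^{-1}\mathrm E(B^{\mathsf T}XZ^{\mathsf T})$ have $D$-th singular value at least $\gamma$;

(c) $\Sigma$ satisfies $\mathrm{RE}(L,\phi)$ on each of $S_1,\dots,S_D$.

Condition (a) fixes the scale. Condition (b) says that the directions are distinct and that slicing detects them. Condition (c) is the hypothesis under study. No further restriction is placed on the rank of $\Sigma$.

For a subspace $\hat E$, define the loss
$$\ell(\hat E,B)=\max_d\operatorname{dist}(\beta_d,\hat E).$$
When $\dim\hat E\le D$, it is equivalent to the Frobenius loss:
$$\ell\le\|P_{\hat E}-P_B\|_F\le\sqrt2\,\|(I-P_{\hat E})P_B\|_F\le\sqrt{2D}\,\ell/\gamma . \tag{5.1}$$

**Theorem 2.** *Let $D\ge2$ and $m^*(D,L)<\infty$. There are constants $A_1,A_2,A_3,C$, depending only on $D,H,L,\phi,\gamma$, with the following property. If $p\ge2$ and $n\ge Cs\log p$, then in every model of $\mathcal P(p,s,\phi,\gamma)$ the estimator of Section 4 has dimension at most $m^*$ and, with probability at least $1-1/p$,*
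$$\ell(\hat E,B)\le C\sqrt{s\log p/n}.$$

*Proof.* We work on the event where

(E1) every entry of $\hat M-\hat\Sigma B\Gamma$ is at most $C\sqrt{\log p/n}$ in modulus;

(E2) $\|v\|_n\le2\|v\|_2$ for all $s$-sparse $v$;

(E3) $\hat\Sigma$ satisfies $\mathrm{RE}(L,\phi/5)$ on each $S_d$.

Normality gives $\mathrm E(XZ^{\mathsf T})=\Sigma B\Gamma$. Each component of $\Gamma^{\mathsf T}B^{\mathsf T}X$ is the linear projection of a $\pm1$ variable, so it has variance at most one. The entries in (E1) are thus centred averages of products of sub-Gaussian variables, and Bernstein's inequality applies. Event (E2) follows from the Gaussian bound on the largest singular value and a union bound over supports.

For (E3), Raskutti et al. (2010) prove that, if $\max_j\Sigma_{jj}\le1$, then with probability at least $1-Ce^{-c_0n}$,
$$\|v\|_n\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\log p/n}\,\|v\|_1\quad\text{for all }v .$$
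On the cones we have $\|v\|_1\le(L+1)\sqrt s\|v\|_2$, which gives (E3). For large constants the three events hold together with probability at least $1-1/p$.

By (b), there is $w_d\in\mathcal W$ with $\Gamma w_d=e_d$. By (E1),
$$\|\hat\Sigma\beta_d-\hat Mw_d\|_\infty\le C\sqrt{\log p/n}. \tag{5.2}$$

We establish two properties of $\mathcal V$.

(P1) Each $\beta_d$ is within $C\varepsilon$ of $\mathcal V$.

(P2) For any $m^*+1$ linearly independent $b_i\in\mathcal V$ and any $y_i\in\mathbb R^D$, there is a vector $a$ with $\|a\|_\infty=1$ and $\sum_ia_iy_i=0$ such that $v=\sum_ia_ib_i$ satisfies $(\phi/5)\|v\|_2\le\|v\|_n+C\varepsilon$.

*The exhaustive version.* By (E3) and (5.2), $\beta_d\in\mathcal V$. For (P2), the relations among the $y_i$ form a space of dimension at least $m^*+1-D$. By the definition of $m^*$, one of them gives a nonzero $v$ in the cone of the support of some $b_i$. The matrix $\hat\Sigma$ satisfies $\mathrm{RE}(L,\phi/5)$ on that support.

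*The polynomial-time version.* Here $m^*=D\le L$. Round $w_d$ towards zero to a grid point $w$. The entries of $\hat M$ are bounded by 2 on (E2), so (5.2) gives $\|\hat\Sigma\beta_d-\hat Mw\|_\infty\le\mu/3$ for large $A_1$. The difference $u$ between the Lasso solution and $\beta_d$ satisfies the basic inequality
$$\tfrac12\|u\|_n^2\le\tfrac43\mu\|u_{S_d}\|_1-\tfrac23\mu\|u_{S_d^c}\|_1 .$$
Since $L\ge2$, (E3) yields $\|u\|_2\le C\sqrt{s_d}\,\mu$ and $\|u\|_1\le Cs_d\mu$. Keeping the $s$ largest entries at most doubles both errors. By (E2), the resulting vector $b_0$ fits $w$ when $A_2$ is large.

We check that $b_0$ is not rejected. Suppose the first inequality in (4.1) holds. On $T$ we have $|v_j|\le(D+1)|b_{0j}|$, so $\|v_{T\setminus S_d}\|_1\le Cs_d\mu$. Therefore
$$\|v_{S_d^c}\|_1\le D\|v_{S_d}\|_1+C's_d\mu .$$
Increase the modulus of each entry of $v$ on $S_d$ by $C'\mu$. The new vector lies in the cone of $S_d$, and the change has Euclidean norm at most $C'\varepsilon$. By (E2) and (E3), $(\phi/5)\|v\|_2\le\|v\|_n+2C'\varepsilon$. Taking $A_3\ge2C'$ proves (P1).

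For (P2), take any relation with $\|a\|_\infty=1$ and round it to the grid. This changes $v$ by $O(1/n)$ in both $\|\cdot\|_2$ and $\|\cdot\|_n$. Letting each $b_i$ play the role of $b_0$ gives $D+1$ sets $T$ that cover all coordinates. One of them satisfies the first inequality in (4.1). That $b_i$ was not rejected, so the second inequality fails, which gives (P2).

*The pivoting step.* Run it once more, obtaining $b_1,\dots,b_{m^*+1}$. Let $\tau_k$ be the distance of $b_k$ from the span of its predecessors. The $\tau_k$ are nonincreasing, and $\tau=\tau_{m^*+1}$ is the largest distance of a member of $\mathcal V$ from $\hat E$. By (P1) it suffices to show $\tau\le C\varepsilon$, so we may assume $\tau>0$.

Let $b_i$ fit $w^{(i)}$, and apply (P2) with $y_i=\Gamma w^{(i)}$. Then
$$\hat\Sigma v=\sum_ia_i(\hat\Sigma b_i-\hat Mw^{(i)})+(\hat M-\hat\Sigma B\Gamma)\sum_ia_iw^{(i)},$$
so $\|\hat\Sigma v\|_{(s)}\le C\varepsilon$. Since $v$ has at most $(m^*+1)s$ nonzero entries, $\|v\|_n^2\le C\varepsilon\|v\|_2$. Together with (P2), this gives $\|v\|_2\le C\varepsilon$.

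Let $o_k$ be the Gram–Schmidt basis of the $b_k$. Pivoting ensures $|b_j^{\mathsf T}o_k|\le\tau_k$ for $j>k$. Taking the inner product of $v$ with $o_k$ gives
$$|a_k|\le\|v\|_2/\tau+\sum_{j>k}|a_j| .$$
Backward induction yields $1=\|a\|_\infty\le2^{m^*}\|v\|_2/\tau$. Hence $\tau\le C\varepsilon$. □

The next result shows that the dimension $m^*$ cannot be lowered, even if only consistency is required.

**Theorem 3.** *Let $D\ge2$ and let $k<m^*(D,L)$ be an integer. There are $s,p_0$ and $\phi,\gamma,c_0>0$ such that, for all $p\ge p_0$, all $n$ and every estimator $\hat E$ of dimension at most $k$,*
$$\sup_{\mathcal P(p,s,\phi,\gamma)}\mathrm P\{\ell(\hat E,B)\ge c_0\}\ge c_0 .$$
*In the models used, $\Sigma$ is a projection of bounded rank and the PSVM candidate matrix has rank $D$.*

*Proof.* Take a configuration of $m>k$ unit vectors in $\mathbb R^{p_0}$, and let $s$ be their largest support size. Put $\Sigma=I-P_K$. By (3.1), $\Sigma$ satisfies $\mathrm{RE}(L,\phi')$ on every $S_i$ for some $\phi'>0$.

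The vectors $\Sigma b_i$ are nonzero and span a $D$-dimensional space. Let $Q$ be an orthonormal basis of it. Then $z=Q^{\mathsf T}X$ is standard normal, and we generate $Y$ from $z$ by Lemma 1.

Let $B$ consist of any $D$ of the $b_i$ with linearly independent projections. Almost surely, $B^{\mathsf T}X=(\Sigma B)^{\mathsf T}X$, which is an invertible linear function of $z$. The same law of $(X,Y)$ therefore satisfies (2.1) with each such $B$. These finitely many models satisfy (a)–(c) with common constants, and each $b_i$ is a column of one of them.

For $p>p_0$, append an independent Gaussian block whose covariance is a projection of rank one. If $(v,v')$ lies in the cone of $S_i$, so does $v$, and $\|v'\|_2\le L\sqrt s\|v\|_2$. Thus (c) holds with $\phi=\phi'/\sqrt{1+L^2s}$.

Since $\dim\hat E<m$, the span of the $b_i$ contains a unit vector orthogonal to $\hat E$. Its inner product with some $b_i$ has modulus at least $c_1>0$, where $c_1$ depends only on the configuration. The law of $\hat E$ is the same in all the models. Hence $\mathrm P\{\operatorname{dist}(b_i,\hat E)\ge c_1\}\ge1/m$ for some $i$. □

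**Corollary 1.** *Let $L=3$. For $D\in\{2,3\}$ and $n\ge Cs\log p$, conditions (a)–(c) allow the Frobenius rate $\sqrt{s\log p/n}$ in polynomial time. For $D\ge4$ they do not guarantee the existence of a consistent estimator of $\operatorname{col}(B)$, and neither do the hypotheses of Proposition 3 of Pircalabelu and Artemiou (2022).*

*Proof.* Only the last assertion does not follow directly from Theorems 1–3 and (5.1). Apply the construction in Theorem 3 to the configuration in part 1 of Theorem 1. It gives $D+1$ exchangeable predictors that sum to zero, any $D$ of which form a valid set of indices.

With $p=D+1$ and $n\to\infty$, both $\Sigma$ and the candidate matrix have rank $D<n$ and fixed nonzero eigenvalues. The sample restricted eigenvalue condition, and hence the compatibility condition, holds with probability tending to one. Finally, $\|\Sigma\beta_d\|_\infty$ is a positive constant, whereas $\mu\to0$. □

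For large $D$, almost everything can be lost even when $\phi$ does not deteriorate. Let $\Sigma$ be the Gram matrix of the $y_i$ in part 2 of Theorem 1. By (3.2), it satisfies $\mathrm{RE}(L,1/(2L+2))$ on every singleton. The $J$ bases give $J$ mutually orthogonal coordinate subspaces, each with $B^{\mathsf T}\Sigma B=I_D$, that describe the same law. Their projections sum to the identity. Every $D$-dimensional estimator therefore has squared Frobenius loss $2D(1-1/J)$ on average over these models, and the largest possible value is $2D$.

## 6. The limits of the $\ell_1$ step

An eigenvector of the candidate matrix generally mixes all $D$ sparse directions. Applying the Lasso to it requires almost twice the cone constant that identification requires.

**Theorem 4.** *Let $D\ge2$.*

1. *If $L\ge2D-1$ and (c) holds, every $b\in\operatorname{col}(B)$ is the unique minimizer of $\|b'\|_1$ subject to $\Sigma b'=\Sigma b$.*
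2. *Let $L<2D-1$, and fix $H>D$, a cost $c>0$ and $\zeta\in(0,1/2)$. There is a model satisfying (a)–(c) for some $\phi,\gamma>0$, with $s=1$, $p=D+1$ and a candidate matrix of rank $D$, in which LassoPSVM based on the sample covariance fails. With probability tending to one,*
$$\|P_B\hat\beta_1\|_2\le\zeta\|\hat\beta_1\|_2\quad\text{simultaneously for all }\mu>0 .$$
*On this event $\|P_{\hat B}-P_B\|_F\ge1$, however the penalties are selected.*

*Proof.* For part 1, let $U=\bigcup_dS_d$ and $v=b'-b$, where $b'$ is a minimizer. Then $\|v_{U^c}\|_1\le\|v_U\|_1$. Some $S_d$ thus carries a share at least $1/(2D)\ge1/(L+1)$ of $v$. Since $\Sigma v=0$, condition (c) gives $v=0$.

For part 2, choose $t$ with $\max(\sqrt D,L-D+1)<t<D$, and put
$$X=\Big(z_1,\dots,z_D,\frac{z_1+\dots+z_D}{t}\Big)^{\mathsf T},\qquad B=(e_1,\dots,e_D),$$
where $z\sim N(0,I_D)$. The kernel of $\Sigma$ is spanned by $(1,\dots,1,-t)$. Since $D-1+t>L$, condition (c) holds. Generate $Y$ by Lemma 1, with $\theta$ proportional to $\mathbf 1=(1,\dots,1)^{\mathsf T}$.

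In this fixed dimension, the convex sample objectives converge locally uniformly to (2.2). The normal vectors in the range of $\Sigma$ therefore converge as well. As $\delta\to0$, the population candidate matrix approaches a matrix of rank one, whose eigenvector has index proportional to $\mathbf 1^{\mathsf T}z$.

After a fixed rescaling and a possible change of sign, the objective (2.3) for $d=1$ becomes
$$\tfrac12(\hat a-h)^{\mathsf T}\hat G(\hat a-h)+\mu\|b\|_1,\qquad h=b_{1:D}+\frac{b_{D+1}}t\mathbf 1 .$$
Here $\hat G\to I_D$ in probability. By choosing $\delta$ small, we can make $\hat a$ as close to $\mathbf 1$ as we wish, with probability tending to one.

Comparison with $b=0$ bounds $\|\hat a-h\|_2$ at every solution, uniformly in $\mu$. For any prescribed $\omega>0$ we may therefore assume that all solutions satisfy
$$\nu:=\hat G(\hat a-h)=(1-b_{D+1}/t)\mathbf 1-b_{1:D}+\xi,\qquad\|\xi\|_\infty\le\omega . \tag{6.1}$$
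The Karush–Kuhn–Tucker conditions give $|\nu_d|\le\mu$, with $\nu_d=\mu\operatorname{sign}(b_d)$ if $b_d\ne0$. They also give $|\sum_d\nu_d|\le t\mu$.

Suppose $b_d>0$ for some $d\le D$. Since $t<D$, there is $d'\le D$ with $b_{d'}\le0$. For every such $d'$, (6.1) gives $\nu_{d'}\ge\mu+b_d-2\omega$. It follows that $b_d\le2\omega$ and $t\mu\ge D(\mu-2\omega)$. The case $b_d<0$ is symmetric.

Consequently, either $b_{1:D}=0$ or
$$\|b_{1:D}\|_\infty\le2\omega,\qquad\mu\le\frac{2D\omega}{D-t},\qquad|1-b_{D+1}/t|\le\mu+3\omega .$$
For small $\omega$, both alternatives give $\|P_Bb\|_2\le\zeta\|b\|_2$.

If $\hat B$ has rank less than $D$, its Frobenius loss is at least one. Otherwise its squared loss is $2\|(I-P_B)P_{\hat B}\|_F^2\ge2(1-\zeta^2)>1$. □

For $D=L=3$, the example is simply $X_4=(X_1+X_2+X_3)/2$.

## 7. Discussion

A restricted eigenvalue condition imposed one direction at a time has three thresholds. Exact $\ell_1$ recovery needs $L\ge2D-1$, identification needs $L\ge D$, and the transition to bounded ambiguity occurs at $L=2$ for all $D\ge2$. With the customary value $L=3$, at most three directions can be guaranteed. For any larger fixed $D$, the rate $\sqrt{s\log p/n}$ survives if one reports $m^*(D,3)$ directions, a number that does not depend on $s$, $p$ or $n$.

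The competing subspaces in Theorem 3 give equivalent reduced predictors, so prediction is unaffected. What is lost is the attribution of the directions to individual variables. In the example of Corollary 1, a given variable is inactive in one model and active in another with the same law. No test of its importance that is valid over the class can have power above its level there.

Some questions remain. Our proof that $m^*$ is finite gives no useful explicit bound, and we do not know whether its growth in $D$ is only exponential. The boundary case $L=2<D$ is undecided. For $2<L<D$ our estimator uses exhaustive search. For $L\ge D$ its running time is polynomial, but with an exponent of order $DH$.
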